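# Diagonal and Full Covariances Have the Same Worst-Case ELBO Gap per Dimension in High-Dimensional DDPMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao et al. (2022b) derived the optimal diagonal and full covariances of a diffusion probabilistic model, and implemented the diagonal one. We determine what this restriction costs in the worst case. We use the DDPM forward process on a fixed range of signal-to-noise ratios, take optimal means and covariances, and measure the ELBO gap of the denoising steps per dimension.

We first show that every data distribution with a finite second moment has a *twin* in a higher dimension. Up to any prescribed error per dimension, the twin has the same isotropic and diagonal losses, has no more total correlation or dual total correlation, and gains nothing from a full covariance. Hence, over data of arbitrary dimension with correlation at most $r>0$ per dimension, the worst-case gaps of diagonal and full covariances are exactly equal.

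We then find their common value up to constants. For $K$ steps and small $r$, it is of order $r\log(1/r)/K+1/K^2$ under total correlation. Under dual total correlation the first term gains a factor $(\log\log(1/r))^2$, which is necessary. The isotropic covariance has worst-case gap of order $1/K$ for every $r$.

## 1 Introduction

Diffusion probabilistic models (DPMs) (Ho et al., 2020) generate data with a chain of Gaussian transitions. The true reverse transitions are not Gaussian, so a short chain loses part of the evidence lower bound (ELBO) even when its networks are perfect. The size of this *ELBO gap* depends on which covariances the chain may use.

Bao et al. (2022a) found the optimal isotropic covariance, and Bao et al. (2022b) found the optimal state-dependent diagonal and full ones. The latter paper proves that the diagonal covariance is strictly better than the isotropic one on Gaussian mixtures, and sets the full covariance aside because of its cost. It does not quantify either comparison. Akhtar et al. (2026) later proved that the full covariance has gap $O(D^6/K^2)$ with $K$ steps on data of norm at most $D$, and observed a rate of $1/K$ for the diagonal one. This suggests that the diagonal restriction gives away a whole order. For images, however, $D^6$ is of order $d^3$, and the dimension $d$ far exceeds $K$.

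We study the gap per dimension, the scale on which likelihoods are reported, and let the dimension be large. Our first result turns any data distribution into a higher-dimensional twin with nearly the same diagonal gap and almost no gain from a full covariance. This applies even to correlated Gaussian data, on which the full covariance is exact. It follows that the worst-case diagonal gap cannot be improved by any factor, at any positive level of correlation between the coordinates.

Our second result computes this worst case, including its logarithmic factors. The upper bound holds in every dimension and needs no smoothness or bounded support. The lower bound holds for all Gaussian transitions and all trajectories. All results concern the ELBO, and we make no lower-bound claim about the law of the final sample.

| Covariance | Total correlation $\le rd$ | Dual total correlation $\le rd$ |
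|---|---|---|
| Isotropic | $1/K$ | $1/K$ |
| Diagonal or full | $\dfrac{r\log(1/r)}{K}+\dfrac1{K^2}$ | $\dfrac{r\log(1/r)(\log\log(1/r))^2}{K}+\dfrac1{K^2}$ |

*Table 1. Order of the worst-case gap per dimension, over all dimensions, for small $r$ and a fixed range of signal-to-noise ratios.*

## 2 Background

Let $X\sim q$ on $\mathbb R^d$ with $\mathbb E\|X\|^2<\infty$. Index the DDPM forward process by its signal-to-noise ratio (SNR) $t=\bar\alpha_n/\bar\beta_n$. After rescaling, its states have the joint law of
$$Y_t=tX+B_t,$$
where $B$ is an independent Brownian motion. The observation $Y_t$ is sufficient for $X$ given the path up to time $t$. Write $A_t=\mathrm{Cov}(X|Y_t)$ and $I(t)=I(X;Y_t)$.

The gap of a step from $s$ to $t>s$ is
$$g_\bullet(s,t)=\inf_{\mu,\Sigma}\ \mathbb E\,\mathrm{KL}\big(q(Y_t|Y_s)\,\|\,\mathcal N(\mu(Y_s),\Sigma(Y_s))\big).$$
Here $\Sigma$ is a constant multiple of the identity ($\bullet=\mathrm{iso}$), a state-dependent diagonal matrix ($\mathrm{diag}$), or any state-dependent covariance ($\mathrm{full}$). Put $h=t-s$. The moment matching results of Bao et al. (2022a; 2022b) give
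$$g_\bullet(s,t)=D_\bullet(s,t)-I(t)+I(s),\tag{1}$$
where $D_\bullet$ is the step's term in the negative ELBO:
$$D_{\rm iso}=\tfrac d2\log\big(1+\tfrac hd\mathbb E\operatorname{tr}A_s\big),\quad D_{\rm diag}=\tfrac12\sum_i\mathbb E\log(1+hA_{s,ii}),\quad D_{\rm full}=\tfrac12\mathbb E\log\det(\mathbf I+hA_s).$$
The full case of Eq. (1) appears in Akhtar et al. (2026).

Fix an SNR range $[t_0,T]$ with $L=\log(T/t_0)\ge1$. Fix an integer $K\ge L$ and put $\eta=L/K$. The gap under the optimal trajectory is
$$G_\bullet(q)=\inf_{t_0<t_1<\dots<t_K=T}\ \sum_{k=1}^K g_\bullet(t_{k-1},t_k).$$
This is the path KL divergence without the prior and final decoder terms.

We measure dependence between coordinates by the total correlation (TC) and the dual total correlation (DTC). With $\mathsf h$ denoting differential entropy, let
$$\mathrm{TC}_t=\sum_i\mathsf h(Y_{t,i})-\mathsf h(Y_t),\qquad \mathrm{DTC}_t=\mathsf h(Y_t)-\sum_i\mathsf h(Y_{t,i}|Y_{t,-i}).$$
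Set $\mathrm{TC}(q)=\sup_t\mathrm{TC}_t$ and $\mathrm{DTC}(q)=\sup_t\mathrm{DTC}_t$. For finitely supported data these are the usual quantities. Both vanish for independent coordinates and are unchanged by rescaling the data. For $\Gamma\in\{\mathrm{TC},\mathrm{DTC}\}$, the worst-case gap per dimension is
$$\mathcal V^\Gamma_\bullet(r)=\sup\{G_\bullet(q)/d:\ d\ge1,\ q\text{ on }\mathbb R^d,\ \Gamma(q)\le rd\}.$$
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

## 3 Results

Section 3.1 compares the diagonal and full covariances, and Section 3.2 computes their worst-case gap. Section 3.3 treats imperfect networks. The theorems are proved in Appendix A.

### 3.1 A Twin on Which the Full Covariance Does Not Help

**Theorem 3.1.** (Twin distribution) *Let $q$ on $\mathbb R^d$ have a finite second moment, and let $\varepsilon>0$. There are $d'$ and a distribution $q'$ on $\mathbb R^{d'}$, with a finite second moment, such that for all $t_0\le s<t\le T$*
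$$\left|\frac{g^{q'}_{\rm full}(s,t)}{d'}-\frac{g^{q}_{\rm diag}(s,t)}{d}\right|\le\varepsilon .$$
*The per-dimension values of $g_{\rm diag}(s,t)$, $g_{\rm iso}(s,t)$ and $I(t)$ under $q'$ are within $\varepsilon$ of those under $q$. Moreover, $\Gamma(q')/d'\le\Gamma(q)/d+\varepsilon$ for both $\Gamma=\mathrm{TC}$ and $\Gamma=\mathrm{DTC}$.*

From the viewpoint of one coordinate, the others supply side information that grows with the SNR. The twin supplies the same side information through the layers of an error-correcting code. Each layer is nearly invisible below its decoding threshold and is decoded above it. Between thresholds, the posterior covariance is therefore nearly diagonal.

The twin depends on $\varepsilon$, and we do not bound its dimension. Thus the theorem is consistent with the $1/K^2$ rate of Akhtar et al. (2026) for a fixed bounded distribution.

**Corollary 3.2.** (Exact minimax optimality) *For both choices of $\Gamma$ and every $r>0$,*
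$$\mathcal V^\Gamma_{\rm full}(r)=\mathcal V^\Gamma_{\rm diag}(r).$$

### 3.2 The Size of the Worst-Case Gap

Let $\ell(r)=\max\{3,\log(1/r)\}$, and define
$$\varphi_{\rm TC}(r)=r\,\ell(r),\qquad \varphi_{\rm DTC}(r)=r\,\ell(r)\log^2\ell(r).$$

**Theorem 3.3.** (Upper bound for the diagonal covariance) *Let $q$ on $\mathbb R^d$ have a finite second moment and $\Gamma(q)\le rd$, where $r>0$. The trajectory $t_k=t_0e^{k\eta}$ satisfies*
$$\frac1d\sum_{k=1}^K g_{\rm diag}(t_{k-1},t_k)\le C\big(\eta L\,\varphi_\Gamma(r/L)+\eta^2L\big).$$

**Theorem 3.4.** (Lower bound for every covariance) *For both choices of $\Gamma$ and $0<r\le1$,*
$$\mathcal V^\Gamma_{\rm full}(r)\ge c\big(\eta\,\varphi_\Gamma(r)+\eta^2L\big),\qquad c\,\eta L\le\mathcal V^\Gamma_{\rm iso}(r)\le C\eta L .$$
*In every dimension there is a product distribution with $G_{\rm full}\ge c\eta^2Ld$ and $G_{\rm iso}\ge c\eta Ld$.*

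The two theorems match up to absolute constants when $r\le1/L$. For all $r\le1$ they match up to constants depending only on $L$, which gives Table 1.

They also quantify the gain over the isotropic covariance. Fix $L$ and ask for a total gap of one nat. If the TC or DTC is at most $\sqrt d/\log^2d$, the diagonal covariance needs $O(\sqrt d)$ steps. On the product example, the isotropic covariance needs $\Omega(d)$ steps and the full covariance still needs $\Omega(\sqrt d)$.

### 3.3 The Gap with an Imperfect Mean

The lower bounds cover imperfect means, since $g_\bullet$ is an infimum over all means. The upper bound extends to NPR-DPM (Bao et al., 2022b) as follows. Let $\hat\epsilon$ be its noise prediction and $\epsilon^*$ the exact one. Let $\hat v\ge0$ be its estimate of the conditional squared residual $v^*$, and put $\theta=(t-s)/s$. Its step gap is at most
$$g_{\rm diag}(s,t)+\tfrac\theta2\,\mathbb E\|\hat\epsilon-\epsilon^*\|^2+\tfrac{\theta^2}4\,\mathbb E\|\hat v-v^*\|^2 .$$
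Indeed, in one coordinate write $v^*=v+(\hat\epsilon-\epsilon^*)^2$, where $v$ is the conditional variance of the noise. The excess is $\frac12\log\frac{1+\theta v^*}{1+\theta v}+\frac12(x-1-\log x)$ with $x=\frac{1+\theta v^*}{1+\theta\hat v}$. Now use $\log(1+z)\le z$ and $x-1-\log x\le(x-1)^2/(2\min\{1,x\})$.

## 4 Related Work

**Covariance design.** Ou et al. (2025) give another estimator of the optimal diagonal covariance. Akhtar et al. (2026) and Xia et al. (2026) give practical non-diagonal ones. Their gains on particular datasets are compatible with our worst-case results.

**Guarantees from low correlation.** Chen and Wang (2026) show that Gaussian diffusion on finite alphabets needs $\widetilde O(\mathrm{DTC}/\varepsilon)$ steps. They use the complete posterior marginals, and their bound hides logarithms of the dimension, alphabet size and accuracy. Wainwright (2026) proves TC and DTC bounds for discrete diffusion through a kernel with two time parameters. Our upper bound uses a similar two-parameter view, and Eq. (6) below uses Chen and Wang's strategy of combining a reverse data processing inequality with a telescoping DTC. Here the data are arbitrary real vectors, the transitions use only two moments, and the logarithms are sharp.

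**Codes and denoising.** Layered codes go back to Cover (1972). Merhav et al. (2010) and Bustin and Shamai (2013) study the jumps in their denoising error, and Xun and Price (2026) use random codes as hard instances for diffusion sampling. We use layered codes to reproduce the coordinatewise posterior variances of an arbitrary distribution.

**Scores of Gaussian mixtures.** Chen and Wu (2026) use weighted Bernstein inequalities to bound denoising regret by squared Hellinger distance, with a factor $\log\cdot(\log\log)^2$ for sub-Gaussian priors. Lemma A.4 is an averaged counterpart without a tail assumption, and Lemma A.5 shows that its factor is necessary. The example reflects the logarithmic Markov factor for exponential weights (Nevai and Totik, 1986).

## 5 Conclusion

For the DDPM forward process, the optimal diagonal covariance attains exactly the best worst-case ELBO gap per dimension available to Gaussian transitions, at every positive level of TC or DTC. Any guarantee that the full covariance does better must use further information, such as a bound on the dimension.

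## References

- Akhtar, El Gadarri, Farias and Jozefiak (2026). The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.
- Bao, Li, Zhu and Zhang (2022a). Analytic-DPM. ICLR.
- Bao, Li, Sun, Zhu and Zhang (2022b). Estimating the optimal covariance with imperfect mean in diffusion probabilistic models. ICML.
- Benton, De Bortoli, Doucet and Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- Bustin and Shamai (2013). MMSE of "bad" codes. IEEE Trans. Inf. Theory.
- Chen and Wang (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
- Chen and Wu (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
- Cover (1972). Broadcast channels. IEEE Trans. Inf. Theory.
- Guo, Shamai and Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory.
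- Guo, Wu, Shamai and Verdú (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inf. Theory.
- Ho, Jain and Abbeel (2020). Denoising diffusion probabilistic models. NeurIPS.
- Merhav, Guo and Shamai (2010). Statistical physics of signal estimation in Gaussian noise. IEEE Trans. Inf. Theory.
- Nevai and Totik (1986). Weighted polynomial inequalities. Constr. Approx.
- Ou et al. (2025). Improving probabilistic diffusion models with optimal diagonal covariance matching. arXiv:2406.10808.
- Wainwright (2026). The information geometry of product-reference discrete diffusion. arXiv:2608.28949.
- Xia et al. (2026). Improved denoising diffusion probabilistic models with efficient non-diagonal covariance modeling. arXiv:2608.21972.
- Xun and Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## A Proof

### A.1 Preliminaries

We use the following identities (Guo et al., 2005; 2011; Benton et al., 2024).

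**(F1)** $I'(t)=\frac12\mathbb E\operatorname{tr}A_t$ and $\frac{d}{dt}\mathbb E\operatorname{tr}A_t=-\mathbb E\|A_t\|_F^2$.

**(F2)** Let $X$ be scalar and $(X,V)$ independent of $B$. Let $a_s$ and $\kappa_s$ be the second and third central moments of $X$ given $(Y_s,V)$. They are the first two derivatives of the posterior mean in $Y_s$. With $\mathrm{mmse}(X|Y_s,V)=\mathbb Ea_s$,
$$\tfrac d{ds}I(X;Y_s|V)=\tfrac12\mathbb Ea_s,\qquad \tfrac d{ds}\mathbb Ea_s=-\mathbb Ea_s^2,\qquad \tfrac{d^2}{ds^2}\mathbb Ea_s=\mathbb E[2a_s^3-\kappa_s^2].$$

Since $X=(Y_s-B_s)/s$, Jensen's inequality also gives the following.

**(F3)** $\mathbb Ea_s\le1/s$, $\mathbb Ea_s^2\le3/s^2$ and $\mathbb Ee^{sa_s/4}\le\sqrt2$. Each moment of $s^{3/2}\kappa_s$ and of $\sqrt s(\mathbb E[X|Y_s,V]-Y_s/s)$ has a bound depending only on its order.

For vector data, let $M_i(s,u)=\mathrm{mmse}(X_i|Y_{s,i},Y_{u,-i})$ and $M=\sum_iM_i$. This function is nonincreasing in both arguments. We have $\mathrm{TC}_t=\sum_iI(X_i;Y_{t,i})-I(t)$ and $\mathrm{DTC}_t=I(t)-\sum_iI(X_i;Y_{t,i}|Y_{t,-i})$, so
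$$\mathrm{TC}_t=\tfrac12\int_0^t[M(s,0)-M(s,s)]\,ds,\qquad \mathrm{DTC}_t=\tfrac12\int_0^t[M(s,s)-M(s,t)]\,ds.\tag{2}$$
Both are nondecreasing in $t$. They are additive over independent blocks of coordinates, as are $I$, $D_{\rm diag}$ and $D_{\rm full}$.

**Lemma A.1.** (Superadditivity) *For $s<u<t$ and each covariance class, $D_\bullet(s,t)\ge D_\bullet(s,u)+D_\bullet(u,t)$. The same holds for $g_\bullet$. In particular, both are monotone under inclusion of intervals.*

*Proof.* Given $Y_s$, the best affine estimator of $X$ from $Y_u-Y_s$ has error covariance $\tilde A=A_s(\mathbf I+(u-s)A_s)^{-1}$. Hence $\mathbb E[A_u|Y_s]\preceq\tilde A$. Also,
$$(\mathbf I+(u-s)A_s)(\mathbf I+(t-u)\tilde A)=\mathbf I+(t-s)A_s.$$
Concavity and monotonicity of $\log\det$ prove the full case. For the diagonal case, estimate each $X_i$ from its own increment. For the isotropic case, also apply Jensen's inequality to $x\mapsto x/(1+(u-s)x)$. Eq. (1) transfers the claim to $g_\bullet\ge0$. ∎

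### A.2 Proof of Theorem 3.1 and Corollary 3.2

**Lemma A.2.** (Realizing side information) *Let $X$ be scalar with a finite second moment. Let $U_0,\dots,U_m$ be finite-valued, with $U_0$ constant and each a function of the next. Suppose $(X,U_m)$ is independent of $B$. Fix thresholds $0=u_0<u_1<\dots<u_m\le T$. Let $U(s)=U_k$ for the largest $k$ with $u_k\le s$, and let $a_s=\mathrm{Var}(X|Y_s,U(s))$.*

*There are distributions $q_n$ in dimensions $d_n$ such that, whenever $0<s<t\le T$ and $s$ is not a threshold,*
$$\frac{\mathbb E\operatorname{tr}A_s}{d_n}\to\mathbb Ea_s,\qquad \frac{I(t)}{d_n}\to\tfrac12\int_0^t\mathbb Ea_x\,dx,\qquad \frac{D_\bullet(s,t)}{d_n}\to\tfrac12\mathbb E\log(1+(t-s)a_s)$$
*for both $\bullet=\mathrm{diag}$ and $\bullet=\mathrm{full}$. Moreover,*
$$\limsup\frac{\mathrm{TC}(q_n)}{d_n}\le\tfrac12\int_0^\infty[\mathrm{mmse}(X|Y_s)-\mathbb Ea_s]\,ds,$$
$$\limsup\frac{\mathrm{DTC}(q_n)}{d_n}\le R:=\tfrac12\int_0^T[\mathbb Ea_s-\mathrm{mmse}(X|Y_s,U_m)]\,ds.$$

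*Proof.* **Step 1: the code.** Let $R_k=I(U_k;Y_{u_k}|U_{k-1})$. By (F2),
$$R_k=\tfrac12\int_0^{u_k}[\mathrm{mmse}(X|Y_s,U_{k-1})-\mathrm{mmse}(X|Y_s,U_k)]\,ds,$$
so $\sum_kR_k=R$.

Build a tree in which each node at depth $k-1$ has $N_k=\lceil e^{nR_k-n^{2/3}}\rceil$ children. Each node carries a word of length $n$, and the root's word is constant. Draw the children's words independently, letter by letter, from $P_{U_k|U_{k-1}}$ given the parent's word. Call this random codebook $\mathcal C$.

Choose a uniform path $J=(J_1,\dots,J_m)$, with words $\mathbf U_1,\dots,\mathbf U_m$. Draw $\mathbf X\in\mathbb R^n$ letter by letter from $P_{X|U_m}$ given $\mathbf U_m$, and let $\mathbf Y$ be its forward process. Averaged over $\mathcal C$, the $n$ coordinates of $(\mathbf U_1,\dots,\mathbf U_m,\mathbf X)$ are i.i.d. copies of $(U_1,\dots,U_m,X)$. Until Step 5, we compute all quantities for the law of $\mathbf X$ given $\mathcal C$, and then average over $\mathcal C$.

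Given $J_{<k}$, decode $J_k$ as the child whose conditional information density with $\mathbf Y_{u_k}$ exceeds $nR_k-n^{2/3}/2$. The true child passes with probability $1-o(1)$ by Chebyshev's inequality. By Markov's inequality, some other child passes with probability at most $(N_k-1)e^{-nR_k+n^{2/3}/2}=o(1)$. Thus $J_{\le k}$ is decodable from $(\mathcal C,\mathbf Y_s)$ for $s\ge u_k$.

Fano's inequality gives $I(J;\mathbf Y_T|\mathcal C)=nR+o(n)$. Therefore
$$I(\mathbf X;\mathbf Y_T|\mathcal C)=nR+nI(X;Y_T|U_m)+o(n)=\tfrac n2\int_0^T\mathbb Ea_s\,ds+o(n).\tag{3}$$

**Step 2: posterior means.** Fix $s>0$ with $U(s)=U_k$. Define
$$m_j=\mathbb E[\mathbf X_j|\mathcal C,\mathbf Y_s],\quad \bar m_j=\mathbb E[\mathbf X_j|\mathcal C,\mathbf Y_s,J_{\le k}],\quad m_j^0=\mathbb E[\mathbf X_j|\mathbf Y_{s,j},\mathbf U_{k,j}].$$
Let $\bar m_j'$ be computed from a copy of $J_{\le k}$ that is conditionally independent given $(\mathcal C,\mathbf Y_s)$. The two copies differ with probability $o(1)$. Cauchy–Schwarz and (F3) give, uniformly in $j$,
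$$\mathbb E(\bar m_j-m_j)^2=\tfrac12\mathbb E(\bar m_j-\bar m_j')^2=o(1).$$
Put $\mu_n(s)=\mathbb E\operatorname{tr}A_s/n$. By orthogonality of conditional expectations,
$$\mathbb Ea_s-\mu_n(s)=\frac1n\sum_j\mathbb E(\bar m_j-m_j^0)^2+o(1).$$
So $\limsup\mu_n(s)\le\mathbb Ea_s$. Also $\mu_n\le\mathrm{Var}X$, and Eq. (3) says that $\int_0^T\mu_n\to\int_0^T\mathbb Ea_s\,ds$. Hence $\mu_n\to\mathbb Ea_s$ in $L^1[0,T]$, which proves the claim about $I$.

Each $\mu_n$ is monotone, so convergence is pointwise on $(0,T)$ away from thresholds. At such points, $f_j=m_j-m_j^0$ satisfies $\frac1n\sum_j\mathbb Ef_j^2\to0$.

**Step 3: posterior covariances.** Let $a_{s,j}=\mathrm{Var}(\mathbf X_j|\mathbf Y_{s,j},\mathbf U_{k,j})$, and let primes now denote derivatives in $\mathbf Y_{s,j}$. By (F2), $f_j'=A_{s,jj}-a_{s,j}$, and $f_j''$ is a difference of third central moments. Gaussian integration by parts in $B_{s,j}$, together with (F3), gives
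$$\mathbb E(f_j')^2=\tfrac1s\mathbb E[B_{s,j}f_jf_j']-\mathbb E[f_jf_j'']\le Cs^{-3/2}(\mathbb Ef_j^2)^{1/2}.$$
Thus $\frac1n\sum_j\mathbb E(A_{s,jj}-a_{s,j})^2\to0$.

Let $[s_1,s_2]\subset(0,T)$ contain no threshold. By (F1) and (F2),
$$\frac1n\int_{s_1}^{s_2}\mathbb E\|A_s\|_F^2\,ds=\mu_n(s_1)-\mu_n(s_2)\to\int_{s_1}^{s_2}\mathbb Ea_s^2\,ds.$$
By dominated convergence, the diagonal entries alone already have this limit. Hence
$$\frac1n\int_{s_1}^{s_2}\mathbb E\|A_s-\mathrm{diag}(a_{s,1},\dots,a_{s,n})\|_F^2\,ds\to0 .$$

On positive semidefinite matrices, $A\mapsto\log\det(\mathbf I+hA)$ is $h\sqrt n$-Lipschitz in Frobenius norm. Apply this to $A_s$ and to its diagonal part. For $t\ge s_2$, both $D_{\rm full}(\cdot,t)/n$ and $D_{\rm diag}(\cdot,t)/n$ converge to the claimed limit in $L^1[s_1,s_2]$. They are monotone by Lemma A.1 and the limit is continuous, so they converge at every interior point.

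**Step 4: correlations.** Given $(\mathcal C,J)$, the coordinates are independent. Conditioning the terms $\mathsf h(\mathbf Y_{t,j}|\mathbf Y_{t,-j})$ on $J$ gives $\mathrm{DTC}_t\le H(J)=nR+o(n)$.

TC is the least KL divergence to a product law, and the law of $\mathbf Y_t$ averaged over $\mathcal C$ is a product. So for $t\ge T$,
$$\mathrm{TC}_t\le I(\mathcal C;\mathbf Y_t)=nI(U_m;Y_t)-I(J;\mathbf Y_t|\mathcal C)\le n\big(I(U_m;Y_t)-R\big)+o(n),$$
uniformly in $t$. By (F2), $I(U_m;Y_t)-R=\frac12\int_0^t[\mathrm{mmse}(X|Y_s)-\mathbb Ea_s]\,ds$.

**Step 5: fixing the codebooks.** For each $n$ there are finitely many codebooks. Let $q_n$ consist of independent blocks with fixed codebooks, used in proportions sufficiently close to their probabilities. All quantities in the statement are additive over blocks, so the averaged limits hold for $q_n$. ∎

*Proof of Theorem 3.1.* Fix a coordinate $i$ and an integer $N$. Let $m=2^N$ and $u_k=kT/m$. Partition $\mathbb R$ into the dyadic intervals of length $2^{-N}$ inside $[-2^N,2^N)$ and the two tails. Let $U_k$ record the cell of every entry of $Y_{u_1,-i},\dots,Y_{u_k,-i}$. Apply Lemma A.2 to $X_i$ and these variables.

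Fix $s\le T$. As $N$ grows, $\sigma(U(s))$ increases to $\sigma(Y_{u,-i}:u\le s)$, by path continuity. Martingale convergence gives $a_s\to A_{s,ii}$ in $L^1$. In addition, for all $s>0$,
$$\mathbb Ea_s\ge M_i(s,s),\qquad \mathrm{mmse}(X_i|Y_{s,i},U_m)\ge M_i(s,T).$$

Let $q'$ be the product of the $d$ distributions obtained for $i=1,\dots,d$, using independent copies to make their dimensions equal. Take $n\to\infty$ and then $N\to\infty$. The last display and Eq. (2) give the two correlation bounds. Lemma A.2 and Eq. (1) give all the other claims for each fixed pair $(s,t)$ with $s/T$ not dyadic.

It remains to make these claims uniform. The limiting step gaps are uniformly continuous on $\{t_0/2\le s\le t\le T\}$ and vanish at $s=t$. Choose a fine finite grid that starts just below $t_0$, ends at $T$, and has no other dyadic multiple of $T$. Each $[s,t]$ lies between two nearby intervals with grid endpoints, the inner one possibly empty. Monotonicity (Lemma A.1) now gives uniformity. The same argument applies to the monotone function $I$. ∎

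*Proof of Corollary 3.2.* Clearly $\mathcal V_{\rm full}^\Gamma\le\mathcal V_{\rm diag}^\Gamma$. If $\Gamma(q)\le rd$, its twin satisfies
$$G_{\rm full}(q')/d'\ge G_{\rm diag}(q)/d-K\varepsilon,\qquad\Gamma(q')\le(r+\varepsilon)d'.$$
By taking independent copies, assume $d'\ge1/\varepsilon$. Append $\lceil\varepsilon d'/r\rceil$ zero coordinates. This restores the constraint and leaves $G_{\rm full}$ unchanged. Let $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 3.3

Let $\omega(s)=\min\{s/t_0,1,T/s\}$, so that $\int_0^\infty\omega(s)\,ds/s=L+2$. For $w\in[0,\infty]$ define
$$S(w)=\int_0^\infty\omega(s)\,[M(s,se^{-w})-M(s,s)]\,ds .$$
This is the denoising error caused by delaying the other coordinates by $w$ in log-SNR. It is nondecreasing in $w$ and at most $3dL$.

**Lemma A.3.** *For $\ell\ge3$ and $w\in[0,\infty]$,*
$$S(\eta)\le S(w+\eta)-S(w)+C\eta\big(\ell S(w)+dLe^{-\ell}\big).$$

*Proof.* Consider one coordinate with two nested pieces of side information $V$ and $\tilde V$, the second finer. Let $a$ and $\tilde a$ be the posterior variances at SNR $s$. Put $\delta=a-\mathbb E[\tilde a|Y_s,V]\in[0,a]$ and $e(s)=\mathbb E\delta$. By (F2) and Jensen's inequality,
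$$e'(s)=\mathbb E\tilde a^2-\mathbb Ea^2\ge\mathbb E(a-\delta)^2-\mathbb Ea^2\ge-2\mathbb E[a\delta].$$
Split according to whether $sa\le8\ell$, and use (F3). This gives $se'(s)\ge-16\ell e(s)-Ce^{-\ell}/s$.

Now let $\Delta(s,u)=M(s,ue^{-w})-M(s,u)\ge0$. Summing over coordinates and applying Grönwall's inequality,
$$\Delta(ue^\eta,u)\ge(1-16\ell\eta)\Delta(u,u)-C\eta de^{-\ell}/u.$$
Substitute $s=ue^\eta$ in the second term below, and use $e^\eta\omega(ue^\eta)\ge\omega(u)$:
$$\begin{aligned}S(\eta)-S(w+\eta)+S(w)&=\int\omega(s)[\Delta(s,s)-\Delta(s,se^{-\eta})]\,ds\\&\le\int\omega(u)[\Delta(u,u)-\Delta(ue^\eta,u)]\,du .\end{aligned}$$
Since $\int\omega(u)\Delta(u,u)\,du=S(w)$, the claim follows. ∎

**Lemma A.4.** (Growth of information) *Let $X$ be scalar, $U$ arbitrary, and $Y=X+Z$ with $Z\sim\mathcal N(0,1)$ independent of $(X,U)$. For $\ell\ge3$,*
$$\mathrm{mmse}(X|Y)-\mathrm{mmse}(X|Y,U)\le\Lambda(\ell)\,I(U;Y)+Ce^{-\ell},$$
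*where $\Lambda(\ell)=C_0\ell\log^2\ell$ and $C_0\ge1$ is absolute.*

*Proof.* Let $\gamma$ be the standard normal density. Let $q$ and $q_u$ be the laws of $X$ and of $X$ given $U=u$. Put $p=q*\gamma$, $p_u=q_u*\gamma$, $f=p_u-p$ and $v=p_u+p$. Then
$$\int f^2/v\le2\int(\sqrt{p_u}-\sqrt p)^2\le2\,\mathrm{KL}(p_u\|p).$$

Set $\lambda=3\sqrt\ell$. Let $\tilde\gamma=\gamma$ on $[-\lambda,\lambda]$, and $\tilde\gamma(y)=\gamma(\lambda)e^{-\lambda(|y|-\lambda)}$ outside. Put $\tilde v=(q_u+q)*\tilde\gamma$. Then $\tilde v\ge v$, $\int(\tilde v-v)\le Ce^{-\lambda^2/2}$, and $\log\tilde v$ is $\lambda$-Lipschitz. We first prove
$$\int\frac{(f')^2}{\tilde v}\le C\lambda^2\log^2\lambda\int\frac{f^2}{\tilde v}+Ce^{-\lambda^2/2}.\tag{4}$$

**Step 1: an approximate derivative.** Let $n=\lceil\lambda^2\rceil$, and let $\Theta$ be the Fourier multiplier with symbol
$$i\xi\big(1-\tanh^{2n}(\xi/(4\lambda))\big).$$
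For $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$ and
$$|1-\tanh^{2n}z|\le\min\{2,\ n|\operatorname{sech}z|^2\}\le\min\{2,\ 4ne^{-2|\operatorname{Re}z|}\}.$$
So on the strip $|\operatorname{Im}\xi|\le\lambda$ the symbol is analytic, decays exponentially, and is at most $C\lambda\log\lambda$. Plancherel's theorem gives $\|e^{\pm\lambda y}\Theta\psi\|_2\le C\lambda\log\lambda\,\|e^{\pm\lambda y}\psi\|_2$.

Let $\chi_j$ be the indicator of $[j/\lambda,(j+1)/\lambda)$. It follows that $\chi_j\Theta\chi_k$ has norm at most $C\lambda\log\lambda\,e^{-|j-k|}$ on $L^2$. Between these two intervals, $\tilde v^{-1/2}$ changes by a factor of at most $e^{(|j-k|+1)/2}$. Young's inequality for sequences shows that $\Theta$ has norm at most $C\lambda\log\lambda$ on $L^2(dy/\tilde v)$.

**Step 2: the remainder.** We have $f'-\Theta f=(q_u-q)*\rho$, where
$$\hat\rho(\xi)=i\xi\tanh^{2n}(\xi/(4\lambda))\,e^{-\xi^2/2}.$$
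By Cauchy–Schwarz, $(f'-\Theta f)^2\le\tilde v\cdot\big((q_u+q)*(\rho^2/\tilde\gamma)\big)$. Since $1/\tilde\gamma\le Ce^{\lambda|y|}$,
$$\int\frac{(f'-\Theta f)^2}{\tilde v}\le C\int\rho^2e^{\lambda|y|}\,dy\le C\sum_\pm\int|\hat\rho(\xi\pm i\lambda/2)|^2\,d\xi .$$
The integrand is at most $(\xi^2+\lambda^2)e^{-\xi^2+\lambda^2/4}$. For $|\xi|\le\lambda$ it carries an extra factor $3^{-4n}$, because the hyperbolic tangent has modulus at most $1/3$ there. The integral is therefore at most $Ce^{-\lambda^2/2}$, which proves Eq. (4).

**Step 3: conclusion.** By Tweedie's formula, the left side of the lemma is $\mathbb E\zeta^2$, where
$$\zeta=\mathbb E[Z|Y]-\mathbb E[Z|Y,U]=\frac{f'-fp'/p}{p_U}(Y).$$
Jensen's inequality and Cauchy–Schwarz give $\mathbb Ee^{\zeta^2/16}\le\sqrt2$.

Let $E$ be the event that $p\le2p_U$, $\tilde v\le2v$ and $|p'/p|\le\lambda$ at $Y$. On $E$ we have $\tilde v\le6p_U$, so Eq. (4) gives
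$$\mathbb E[\zeta^2;E]\le12\,\mathbb E\int\frac{(f')^2+\lambda^2f^2}{\tilde v}\le C\ell\log^2\ell\;I(U;Y)+Ce^{-\ell}.$$
Where $p>2p_u$ we have $p_u\le9f^2/v$. Where $\tilde v>2v$ we have $p_u\le\tilde v-v$. Finally, $(p'/p)(Y)=-\mathbb E[Z|Y]$. Hence $\mathbb P(E^c)\le18I(U;Y)+Ce^{-\lambda^2/4}$. The bound $\mathbb E[\zeta^2;E^c]\le32\ell\,\mathbb P(E^c)+Ce^{-\ell}$ completes the proof. ∎

*Proof of Theorem 3.3.* Eq. (1) and (F1) give
$$g_{\rm diag}(s,t)=\tfrac12\sum_i\int_s^t\Big[\mathbb E\frac{A_{s,ii}}{1+(x-s)A_{s,ii}}-M_i(x,s)\Big]dx+\tfrac12\int_s^t[M(x,s)-M(x,x)]\,dx .$$
By (F2), the first bracket and its derivative vanish at $x=s$. By (F3), its second derivative is at most $C/s^3$. The first term is thus at most $Cd\eta^3$ on each step. Since $s\ge xe^{-\eta}$ within a step,
$$\sum_kg_{\rm diag}(t_{k-1},t_k)\le Cd\eta^2L+\tfrac12S(\eta).\tag{5}$$

**Total correlation.** Take $\ell=\ell(r/L)$, so that $Le^{-\ell}\le r$. Eq. (2) gives $S(\infty)\le2rd$. Lemma A.3 with $w=\infty$ gives $S(\eta)\le C\eta\ell rd$, as required.

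**Dual total correlation.** We first show that
$$S(w)\le2rd+CdLe^{-\ell}\qquad\text{for all }\ell\ge3\text{ and }w\le1/\Lambda(\ell).\tag{6}$$
Write $\Lambda=\Lambda(\ell)$. Fix $s$, let $s'=se^{-w}$, and put
$$N(x)=\sum_iI(Y_{x,i};Y_{s,-i}|Y_{s',-i})=\tfrac12\int_0^x[M(y,s')-M(y,s)]\,dy .$$
Eq. (2) gives $N(s')\le\mathrm{DTC}_s-\mathrm{DTC}_{s'}$.

Apply Lemma A.4 conditionally on $Y_{s',-i}$, to $\sqrt xX_i$ and $U=Y_{s,-i}$. Summing over $i$ gives $2xN'(x)\le\Lambda N(x)+Cde^{-\ell}$. Grönwall's inequality on $[s',s]$ then gives
$$s[M(s,s')-M(s,s)]=2sN'(s)\le2\Lambda(\mathrm{DTC}_s-\mathrm{DTC}_{s'})+Cde^{-\ell}.$$
Integrate against $\omega(s)\,ds/s$. Since $\int_0^\infty(\mathrm{DTC}_s-\mathrm{DTC}_{se^{-w}})\,ds/s\le wrd$, Eq. (6) follows.

Now take $\ell=\ell(r/L)$ and $\Lambda=\Lambda(\ell)$. There are three cases.

- Suppose $\eta\le1/\Lambda$. Let $n=\lfloor1/(\Lambda\eta)\rfloor$, so that $1/n\le2\Lambda\eta$ and, by Eq. (6), $S(n\eta)\le Crd$. Average Lemma A.3 over $w=0,\eta,\dots,(n-1)\eta$ to get
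$$S(\eta)\le S(n\eta)/n+C\eta(\ell S(n\eta)+rd)\le C\eta\Lambda rd.$$
- Suppose $1/\Lambda<\eta\le1/\Lambda(3)$. Choose $\ell'$ with $\Lambda(\ell')=1/\eta$. Then $e^{-\ell'}\le C\eta^2$, and Eq. (6) gives $S(\eta)\le2\eta\Lambda rd+C\eta^2Ld$.
- Suppose $\eta>1/\Lambda(3)$. Then $S(\eta)\le3dL\le C\eta^2Ld$.

In each case Eq. (5) gives the theorem. ∎

### A.4 Proof of Theorem 3.4

**Lemma A.5.** (Extremal scalar pairs) *For each $\Gamma$ and all sufficiently small $r$, there are a scalar $X$ with a finite second moment and a binary $U$ such that*
$$\Delta:=\mathrm{mmse}(X|Y_1)-\mathrm{mmse}(X|Y_1,U)\ge c\,\varphi_\Gamma(r),$$
*while the bound on $\Gamma$ in Lemma A.2, with the single threshold $u_1=1$, is at most $r$.*

*Proof.* Let $Z$ be standard normal.

**Total correlation.** A uniform sign has MMSE $\mu(x)=e^{-x/2}\,\mathbb E\operatorname{sech}(\sqrt xZ)$ at SNR $x$. Thus $e^{x/2}\mu(x)$ decreases, and $\mu(x)\ge e^{-x}$ by Jensen's inequality.

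Take $X=\sqrt z\,U$ with $U$ a uniform sign. The TC bound equals $\frac12\int_z^\infty\mu$, which lies between $e^{-z}/2$ and $\mu(z)$. Choose $z$ to make it $r$. Then $\Delta=z\mu(z)\ge r\log(1/(2r))$.

**Dual total correlation.** The bound now equals $I(U;Y_1)$. Define the Meixner–Pollaczek polynomials by
$$\sum_kP_k(x)z^k=(1+z^2)^{-1/2}e^{2x\arctan z}.$$
They are orthonormal for $\operatorname{sech}(\pi x)\,dx$, as follows from $\int e^{2\alpha x}\operatorname{sech}(\pi x)\,dx=\sec\alpha$.

For a large integer $\lambda$, let $Q(x)=\sum_{k\le\lambda^2}P_k(0)P_k(x)$. Since $P_{2j}(0)^2=16^{-j}\binom{2j}j^2\ge1/(4j)$ for $j\ge1$,
$$k_\lambda:=Q(0)=\int Q(x)^2\operatorname{sech}(\pi x)\,dx\ge c\log\lambda .$$
Cauchy's estimate on $|z|=1/2$ gives $|Q(x)|\le2^{\lambda^2+2}e^{2|x|}$ for complex $x$.

Let $X$ have density $q=\frac12\mathcal N(-4\pi\lambda,3)+\frac12\mathcal N(4\pi\lambda,3)$. Then $Y_1$ has density
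$$p(y)=p(0)e^{-y^2/8}\cosh(\pi\lambda y).$$
Put $f(y)=Q(\lambda y)e^{-y^2/4}$ and $\psi(x)=\mathbb Ef(x+iZ)$. The function $\psi$ is real, and $\psi*\gamma=f$ by the mean value property. The bound on $Q$ gives
$$|\psi(x)|\le2^{\lambda^2+2}e^{2\lambda|x|-x^2/4}\,\mathbb Ee^{2\lambda|Z|+Z^2/4}\le e^{C\lambda^2}e^{-x^2/6}\le\tfrac14e^{C_1\lambda^2}q(x)$$
for an absolute $C_1$.

For $0<\theta\le e^{-C_1\lambda^2}$, define $U$ by $\mathbb P(U=1|X)=\frac12+\theta\psi(X)/q(X)$. Then $\mathbb P(U=1|Y_1)=\frac12+\theta F(Y_1)$, where $F=f/p$. Bounding KL by $\chi^2$ and using Tweedie's formula,
$$I(U;Y_1)\le4\theta^2\,\mathbb EF(Y_1)^2,\qquad \Delta=\mathbb E\frac{\theta^2F'(Y_1)^2}{1/4-\theta^2F(Y_1)^2}\ge4\theta^2\,\mathbb EF'(Y_1)^2 .$$

The formula for $p$ gives $\mathbb EF(Y_1)^2\le V:=k_\lambda/(\lambda p(0))$. Also $p\ge p(0)/2$ on $[0,1]$. For $0<\delta\le1$, the inequality $F(0)^2\le\frac2\delta\int_0^\delta F^2+2\delta\int_0^\delta(F')^2$ therefore gives
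$$\lambda k_\lambda V=p(0)F(0)^2\le4V/\delta+4\delta\,\mathbb EF'(Y_1)^2 .$$
Taking $\delta=8/(\lambda k_\lambda)$ yields $\mathbb EF'(Y_1)^2\ge\lambda^2k_\lambda^2V/64$.

Finally, let $\lambda=\lfloor c_1\sqrt{\log(1/r)}\rfloor$ and choose $\theta$ with $4\theta^2V=r$. Since $V\ge1/\lambda$, this $\theta$ is admissible for a small absolute $c_1$ and all small $r$. Then $I(U;Y_1)\le r$ and $\Delta\ge r\lambda^2k_\lambda^2/64\ge c\,\varphi_{\rm DTC}(r)$. ∎

**Lemma A.6.** *There is a bounded distribution on $\mathbb R$ with $G_{\rm full}\ge c\eta^2L$ and $G_{\rm iso}\ge c\eta L$.*

*Proof.* Rescale so that $t_0=1$. Let $X=\sum_{j\ge0}\rho^jb_j$, with independent uniform signs $b_j$ and a small absolute constant $\rho$. The range $[1,T]$ contains $m$ of the disjoint windows $[\rho^{-2j},2\rho^{-2j}]$, where $cL\le m\le2L$.

Rescale window $j$ to $[1,2]$. The data becomes $P+b_j+\zeta$, where $|\zeta|\le2\rho$ and $P$ is uniform on a finite set with spacing at least $1/\rho$. For $s\in[1,2]$, let $y=Y_s/s-P$.

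When $|y|\le2$, the other values of $P$ contribute at most $C\sum_{k\ge1}(k/\rho)^6e^{-c(k/\rho)^2}$ to the posterior mass and to its first six moments about $P$. So as $\rho\to0$, these moments tend uniformly to those of a sign with mean $\tanh(sy)$. For small $\rho$ this has three consequences:

- On $\{1\le y\le2\}$, we have $|\kappa_s|\ge c$ and $a_s\le0.45$.
- On $\{0\le y\le0.1\}$, we have $a_s\ge0.95$.
- On both events the sixth central moment is bounded.

Each of these two events has probability at least $c$.

For densities $p_1,p_2$ and a function $\phi$, Cauchy–Schwarz gives
$$\mathrm{KL}(p_1\|p_2)\ge\int(\sqrt{p_1}-\sqrt{p_2})^2\ge\frac{(\mathbb E_1\phi-\mathbb E_2\phi)^2}{2(\mathbb E_1\phi^2+\mathbb E_2\phi^2)} .$$
Apply this to a step of length $h$ inside the window. Its centered and normalized increment is $\sqrt h(X-\mathbb E[X|Y_s])+Z$.

Against the optimal Gaussian, the test $\phi(x)=x^3$ has mean difference $h^{3/2}\kappa_s$. Hence $g_{\rm full}\ge ch^3$. Against the optimal state-independent variance, the test $\phi(x)=x^2$ has mean difference $h(a_s-\mathbb Ea_s)$, which has modulus at least $h/4$ on one of the two events. Hence $g_{\rm iso}\ge ch^2$.

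Any trajectory cuts the windows into at most $K+m\le3K$ pieces, whose rescaled lengths sum to $m$. Lemma A.1 and convexity give $G_{\rm full}\ge cm^3/K^2$ and $G_{\rm iso}\ge cm^2/K$. ∎

*Proof of Theorem 3.4.* Products of the distribution in Lemma A.6 prove the last sentence of the theorem. They also give $\mathcal V^\Gamma_{\rm full}\ge c\eta^2L$ and $\mathcal V^\Gamma_{\rm iso}\ge c\eta L$.

The isotropic upper bound is the standard one (Benton et al., 2024). On the geometric trajectory, let $\mu_k=\mathbb E\operatorname{tr}A_{t_k}\le d/t_k$. Eq. (1) bounds the gap by $\frac12(e^\eta-1)\sum_kt_k(\mu_k-\mu_{k+1})$. Summation by parts shows that this is at most $C\eta Ld$.

It remains to obtain the term $\eta\varphi_\Gamma(r)$. By monotonicity in $r$, we may assume that $r$ is small. Apply Lemma A.2 on the range $(0,2]$ to the pair from Lemma A.5 at level $r/2$. For large $n$, the resulting block has $\Gamma\le rd_n$.

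Put $h=\eta/8$. By $\log(1+x)\ge x-x^2/2$ and (F3),
$$\begin{aligned}\lim_n\frac{g_{\rm full}(1-h,1+h)}{d_n}&=\tfrac12\mathbb E\log(1+2ha_{1-h})-\tfrac12\int_{1-h}^{1+h}\mathbb Ea_x\,dx\\&\ge\tfrac h2\big(\mathbb Ea_{1-h}-\mathbb Ea_1\big)-h^2\,\mathbb Ea_{1-h}^2\ \ge\ \tfrac12h\Delta-12h^2 .\end{aligned}$$

Divide $[\log t_0,\log T]$ into $2K$ cells of length $\eta/2$. For each cell, take an independent copy of the block, rescaled so that its threshold lies at the center. The image of $[1-h,1+h]$ lies inside that cell. The product of these $2K$ blocks still has $\Gamma\le rd$.

Every $K$-step trajectory leaves at least $K$ cells uncut. Additivity over blocks and Lemma A.1 give
$$\mathcal V^\Gamma_{\rm full}(r)\ge\tfrac14h\Delta-6h^2\ge c\,\eta\varphi_\Gamma(r)-C\eta^2 .$$
Since $L\ge1$, a suitable weighted average of this bound and $\mathcal V^\Gamma_{\rm full}(r)\ge c\eta^2L$ proves the theorem. ∎
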